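# Distance-Constrained Facility Location with Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** Kamiyama studied a median problem with opening costs in which a client may use a facility only if their distance is at most a threshold. We give every facility an arbitrary hard capacity, with unit or splittable demands, and first drop his matroid constraint. For a common threshold and arbitrary opening costs, we present a deterministic polynomial-time $(3,144)$-bicriteria approximation algorithm that violates no capacity. For equal opening costs, we obtain a $(3,672)$-bicriteria approximation even if the threshold depends on the facility, or on the client. This closes the gap between the expansion factors $3$ and $4.24$ for metric capacitated covering. Unless $\mathrm{P}=\mathrm{NP}$, the distance factor $3$ is optimal for constant cost factors, and no pair of constants is attainable when both thresholds and opening costs vary. With capacities, meeting a matroid constraint exactly is NP-hard for every fixed distance factor. For a common threshold, we meet it in expectation up to a constant factor.

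## 1 Introduction

Center problems bound the largest distance between a client and its facility, whereas median problems minimize the total distance. Alamdari and Shmoys [1] combined the two by forbidding connections longer than a threshold in the $k$-median problem. Kamiyama [16] extended their model to the matroid median problem [17], with demands and opening costs, and gave an $(11,16)$-bicriteria approximation algorithm. Here the first number is the violation of the threshold and the second is the cost factor. Bajpai and Chekuri [4] improved this to $(9,8)$, and obtained $(21,12)$ for client-dependent thresholds. In all these papers, a facility can serve any amount of demand.

With non-uniform hard capacities, the two objectives have been treated by different methods. For the total cost, constant factors are known through local search [7, 19] and through the relaxation of An, Singh, and Svensson [3]. These methods shortcut long alternating paths, which controls the sum of the distances but not their maximum. For the maximum distance, constant factors were given by Cygan, Hajiaghayi, and Khuller [10] and by An et al. [2]. They do not bound the connection cost, and [2] allows opening costs only for uniform capacities. To our knowledge, no bicriteria approximation with two constants was known for arbitrary capacities and opening costs, even without connection costs.

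Facility-dependent thresholds appear in the *metric capacitated covering problem*, which asks for the fewest capacitated balls that cover given points. Bandyapadhyay, Bhowmick, Inamdar, and Varadarajan [6] obtained a constant factor for uniform capacities by expanding the balls by $6.47$, and noted that an expansion of $3$ is necessary. Bandyapadhyay [5] reduced the expansion to $4.24$, and to $5$ for capacities that are monotone in the radii. The gap to $3$ was left open.

We determine, for three kinds of thresholds, when two constants are attainable under arbitrary hard capacities and without a matroid constraint. In every such case we reach the optimal distance factor.

| Threshold | Equal opening costs | Arbitrary opening costs |
|---|---|---|
| common | $(3,144)$, Theorem 1 | $(3,144)$, Theorem 1 |
| facility-dependent | $(3,672)$, Theorem 2 | NP-hard, [6] and Theorem 4 |
| client-dependent | $(3,672)$, Theorem 2 | NP-hard, Theorem 4 |

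The second row settles the covering question, with no assumption on the capacities. Section 5 returns to matroid constraints, which we satisfy only approximately.

## 2 Preliminaries

### 2.1 Notation

For a vector $y$ and a set $I$, we write $y(I):=\sum_{i\in I}y(i)$. For a matrix $x$, the sums $x(I,j)$, $x(i,J)$, and $x(I,J)$ are defined in the same way, and $x^+,x^-$ are its positive and negative parts. Unspecified entries are zero, and $0/0:=0$.

A *separation oracle* for a polyhedron $K$ receives a rational point $p$. It either accepts $p$ as a member of $K$, or returns a non-zero vector $a$ such that $a\cdot p>a\cdot q$ for all $q\in K$.

**Lemma 1 ([14, Theorem 6.4.1])** *Given a separation oracle for a polyhedron $K$ and a bound on the encoding length of each inequality in some description of $K$, we can decide in oracle-polynomial time whether $K$ is empty.*

### 2.2 Problem formulation

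We are given disjoint finite sets $F$ of facilities and $C$ of clients, and a metric $d$ on $F\cup C$ in which distinct points may be at distance zero. A facility $i$ has an opening cost $f(i)\ge0$ and a capacity $u(i)\ge0$. A client $j$ has a demand $\omega(j)>0$. Sending one unit from $j$ to $i$ costs $c(i,j):=\gamma d(i,j)$, where $\gamma\ge0$. Thus $\gamma=1$ gives the objective of [16], and $\gamma=0$ gives a covering problem. We write $c(x):=\sum_{i,j}c(i,j)x(i,j)$.

We are also given thresholds $L(i,j)\geq 0$. They are *facility-dependent* if $L(i,j)=L(i)$, *client-dependent* if $L(i,j)=L(j)$, and *common* if they are all equal. All data are rational. Define $E:=\{(i,j)\in F\times C\mid d(i,j)\le L(i,j)\}$.

A pair $(X,x)$ with $X\subseteq F$ and $x\in\mathbb R_+^{X\times C}$ is *$\delta$-feasible* if

- $x(X,j)=\omega(j)$ for every client $j$,
- $x(i,C)\le u(i)$ for every $i\in X$, and
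- $d(i,j)\le\delta L(i,j)$ whenever $x(i,j)>0$.

Its cost is $\mathrm{cost}(X,x):=f(X)+c(x)$. Let $\mathsf{Opt}$ be the minimum cost of a $1$-feasible pair. One maximum flow computation decides whether such a pair exists, and we assume that it does. A *$(\delta_1,\delta_2)$-bicriteria approximation solution* is a $\delta_1$-feasible pair of cost at most $\delta_2\mathsf{Opt}$.

Once $X$ is fixed, the best $\delta$-feasible assignment is a minimum-cost flow. Hence, for unit demands and integer capacities, all our results hold with each client assigned to a single facility.

### 2.3 Rerouting in three steps

In the next lemma, $r$ is an assignment to open facilities, and $e$ is demand that has to leave its facility. Demand that leaves $i$ takes over places of other clients near $i$, in the amounts $g$.

**Lemma 2** *Assume that the thresholds are facility-dependent. Let $r,e,g$ be non-negative matrices supported on $E$ such that*

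(R1) *$e(i,C)=g(i,C)$ for every facility $i$,*

(R2) *$g(F,j)\le r(F,j)$ for every client $j$, and*

(R3) *$L(i)\le L(i')$ whenever $g(i,j)>0$ and $r(i',j)>0$ for some $j$.*

*Then we can compute a matrix $x'\ge0$ with*
$$x'(i,C)=r(i,C),\qquad x'(F,j)=(r+e-g)(F,j),\qquad c(x')\le c(r+e+g),$$
*such that $d(i,j)\le3L(i)$ whenever $x'(i,j)>0$.*

*Proof* Define
$$x'(i',j):=r(i',j)\Big(1-\frac{g(F,j)}{r(F,j)}\Big)+\sum_{i\in F}\sum_{j'\in C}e(i,j)\,\frac{g(i,j')}{g(i,C)}\,\frac{r(i',j')}{r(F,j')}.$$
This is non-negative by (R2). Regard each term of the double sum as the weight of the walk $j,i,j',i'$. By (R1) and (R2), the total weight on a first edge $(i,j)$ is $e(i,j)$. On a second edge $(i,j')$ it is $g(i,j')$. On a third edge $(i',j')$ it is exactly the amount that the first term removes from $r(i',j')$. This gives the two equalities, and the triangle inequality gives the cost bound. By (R3), a walk of positive weight has length at most $2L(i)+L(i')\le3L(i')$. □

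## 3 Integer Programming Formulation and Preprocessing

Our problem is the following program with the additional condition $y\in\{0,1\}^F$.
$$\begin{array}{ll}\text{Minimize}&\mathsf c(x,y):=\sum_{i\in F}f(i)y(i)+c(x)\\ \text{subject to}&x(F,j)=\omega(j)\quad(\forall j\in C)\\ &x(i,C)\le u(i)y(i)\quad(\forall i\in F)\\ &x(i,j)\le\omega(j)y(i)\quad(\forall (i,j)\in E)\\ &(x,y)\in\mathbb R_+^E\times[0,1]^F.\end{array}\tag{1}$$

Fix a feasible solution $(x,y)$ of (1) and a parameter $\varepsilon\in\{1/3,1/16\}$. Define the *heavy* and *light* facilities by
$$H:=\{i\mid y(i)>\varepsilon/4\},\qquad N:=\{i\mid 0<y(i)\le\varepsilon/4\}.$$
As in [5], we divide the clients according to their use of light facilities:
$$C_1:=\{j\mid x(N,j)\ge\varepsilon\omega(j)\},\qquad C_2:=C\setminus C_1.$$
Let $f_H$ and $f_N$ be the sums of $f(i)y(i)$ over $H$ and $N$. Let $c_1$ and $c_2$ be the parts of $c(x)$ paid by $C_1$ and $C_2$.

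For $t\in\{1,2\}$, a *solution for $C_t$* is a pair $(X_t,x_t)$ with $x_t\in\mathbb R_+^{X_t\times C_t}$ satisfying the following conditions.

- $X_1\subseteq N$ if $t=1$, and $X_2\subseteq H\cup N$ if $t=2$.
- Every $j\in C_t$ sends at least $\omega(j)$, all of it over pairs with $d(i,j)\le3L(i,j)$.
- The load of a light facility $i$ is at most $x(i,C_t)/y(i)$, and that of a heavy facility $i$ is at most $u(i)$.

**Lemma 3** *Solutions for $C_1$ and $C_2$ yield a $3$-feasible pair whose cost is at most the sum of their costs.*

*Proof* Open $X_1\cup X_2$, take $x_1+x_2$, and scale down each client that sends too much. A light facility $i$ receives at most $x(i,C)/y(i)\le u(i)$, and heavy facilities are used only by $x_2$. □

## 4 Algorithm

The clients of $C_1$ can be served by light facilities alone, since these have much spare capacity. The clients of $C_2$ are the main difficulty. They rely on heavy facilities that may be full, so a small overflow may have to be passed along a long chain of displaced clients. For a common threshold, we choose facilities so that these chains overlap little. For equal opening costs, we avoid the chains by opening a constant number of additional facilities per heavy facility. All constructions below run in polynomial time.

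### 4.1 Construction of $x_1$

For $i\in N$ and $j\in C_1$, define
$$\hat x(i,j):=\frac{\omega(j)\,x(i,j)}{x(N,j)},\qquad \hat y(i):=\frac{y(i)}{\varepsilon}.$$
Then $\hat x(N,j)=\omega(j)$, $c(\hat x)\le c_1/\varepsilon$, $\hat y(i)\le1/4$, and
$$\hat x(i,j)/\hat y(i)\le x(i,j)/y(i)\le\omega(j).\tag{2}$$

**Lemma 4** *If the thresholds are facility-dependent, then we can find a solution for $C_1$ of cost at most $(36f_N+42c_1)/\varepsilon$.*

*Proof* Define $\Phi(i):=f(i)\hat y(i)+\sum_jc(i,j)\hat x(i,j)$ for $i\in N$. We first compute prices in the manner of Jain and Vazirani [15]. The value $\alpha(j)$ of each client in $C_1$ grows with time from zero. A facility $i$ becomes *tight* when $\sum_j\hat x(i,j)\alpha(j)$ reaches $\Phi(i)$. Let $\tau(i)$ be this time, or $\infty$ if it never comes. The value $\alpha(j)$ stops as soon as the tight facilities carry at least half of $\hat x(N,j)$. Every value eventually stops, and then
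$$\sum_j\hat x(i,j)\min\{\alpha(j),\tau(i)\}\le\Phi(i),\tag{3}$$
with equality if $\tau(i)<\infty$. For each $j$, the facilities with $\tau(i)\ge\alpha(j)$ carry at least $\omega(j)/2$. Summing (3) therefore gives
$$\sum_j\alpha(j)\omega(j)\le2\Phi(N).\tag{4}$$
Define $p(i,j):=2\hat x(i,j)$ if $\tau(i)\le\alpha(j)$, and $p(i,j):=0$ otherwise. Then $p(N,j)\ge\omega(j)$. If $p(i,C_1)>0$, then $\tau(i)$ is finite and (3) gives $\tau(i)p(i,C_1)\le2\Phi(i)$.

**Algorithm 1**

Start with $r=e=g=0$. Scan the facilities $i$ with $p(i,C_1)>0$ in non-increasing order of $L(i)$, and do the following.

1. Let $J_i$ be the set of clients $j\in C_1$ that currently satisfy $r(N,j)\ge4\omega(j)$.
2. If $4\hat x(i,J_i)\ge p(i,C_1)$, leave $i$ closed. Set $e(i,\cdot):=p(i,\cdot)$, and choose $0\le g(i,\cdot)\le4\hat x(i,\cdot)$ supported on $J_i$ with total $p(i,C_1)$.
3. Otherwise, add $i$ to $X_1$ and set $r(i,j):=\hat x(i,j)/(2\hat y(i))$ for $j\in C_1\setminus J_i$.

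Condition (R1) holds by construction. If $g(N,j)>0$, then $g(N,j)\le4\omega(j)\le r(N,j)$, which is (R2). A client in $J_i$ receives no entry of $r$ after $i$ is scanned, which gives (R3).

Let $x_1$ be the matrix of Lemma 2 plus the rows of $p$ indexed by $X_1$. Each client $j$ sends at least $p(N,j)\ge\omega(j)$. By $\hat y(i)\le1/4$ and (2), the load of $i\in X_1$ is at most
$$\Big(2+\frac1{2\hat y(i)}\Big)\hat x(i,C_1)\le\frac{\hat x(i,C_1)}{\hat y(i)}\le\frac{x(i,C_1)}{y(i)}.$$

For $i\in X_1$, the clients of $J_i$ contribute at most $\tau(i)p(i,C_1)/4\le\Phi(i)/2$ to the equality (3). The other clients contribute the rest, so
$$f(i)+\sum_jc(i,j)r(i,j)\le\frac{\Phi(i)}{\hat y(i)}\le4\sum_j\alpha(j)r(i,j).$$
By (2), we have $r(N,j)\le4.5\,\omega(j)$. Hence (4) gives $f(X_1)+c(r)\le36\Phi(N)$. The remaining cost is at most $c(p)+c(g)\le6c(\hat x)$. □

The next lemma uses filtering [20] and a clustering like that of Levi, Shmoys, and Swamy [18].

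**Lemma 5** *The conclusion of Lemma 4 also holds if the thresholds are client-dependent and the opening costs are equal.*

*Proof* For $j\in C_1$, let $\rho(j)$ be the smallest radius such that $B(j):=\{i\in N\mid d(i,j)\le\rho(j)\}$ satisfies $\hat x(B(j),j)\ge\omega(j)/2$. Then $\rho(j)\le L(j)$ and $\gamma\sum_j\omega(j)\rho(j)\le2c(\hat x)$.

Scan $C_1$ in non-decreasing order of $\rho$. If the set $K$ of unclustered facilities in $B(j)$ satisfies $\hat x(K,j)\ge\omega(j)/4$, make $K$ a cluster. By (2), $\hat y(K)\ge1/4$. In either case, the clustered facilities of $B(j)$ now carry at least $\omega(j)/4$ of the demand of $j$. For each such facility $i$, send $4\hat x(i,j)$ from $j$ to the cluster containing $i$. This cluster has diameter at most $2\rho(j)$, so all its members are within $3\rho(j)$ of $j$.

Put $v(i):=x(i,C_1)/y(i)$. By (2), a cluster $K$ receives at most $\sum_{i\in K}4\hat y(i)v(i)$. Since $4\hat y(i)\le1$, the $\lceil4\hat y(K)\rceil\le8\hat y(K)$ members with the largest values $v(i)$ can take this amount, and we open them. After each client is scaled down to its demand, the cost is at most $8f_N/\varepsilon+6c(\hat x)$. □

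### 4.2 Construction of $x_2$ for a common threshold

In this subsection the threshold is common and $\varepsilon=1/3$. Following An, Singh, and Svensson [3], we start from a maximum partial assignment. Let $z\in\mathbb R_+^{H\times C_2}$ maximize $z(H,C_2)$ subject to
$$z(i,j)\le\tfrac54x(i,j),\qquad z(H,j)\le\omega(j),\qquad z(i,C_2)\le u(i).$$
Its residual graph has an arc $j\to i$ if $z(i,j)<\frac54x(i,j)$, and an arc $i\to j$ if $z(i,j)>0$. Let $T\subseteq H$ and $D\subseteq C_2$ be the vertices reachable from the clients with $z(H,j)<\omega(j)$. Maximality and the definition of reachability give
$$\begin{aligned}z(i,D)&=u(i)&&(i\in T),\\ z(H\setminus T,j)&=\omega(j)&&(j\in C_2\setminus D),\\ z(i,j)&=\tfrac54x(i,j)&&(i\in H\setminus T,\ j\in D).\end{aligned}\tag{5}$$
We open $H$ and serve $C_2\setminus D$ by $z$. It remains to serve $D$.

Define a directed graph on $\{s\}\cup D\cup F$, where $s$ is a new vertex. It has a *forward arc* $j\to i$ for every $(i,j)\in E$ with $j\in D$. For $j\in D$ and $i\in T$, it has *entry arcs* $s\to j$ and $i\to j$, with capacities
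$$b(s\to j):=\omega(j)-z(T,j),\qquad b(i\to j):=z(i,j).$$
A *path* means a simple directed path from $s$ to $F\setminus T$. For non-negative weights $\lambda$ on paths, let $\lambda[a]$ be the total weight through the arc $a$. Let $\lambda_i[a]$ be the part of it that ends at $i$. We require
$$\begin{aligned}\lambda[s\to j]&=b(s\to j)&&(j\in D),\\ \lambda[i\to j]&\le z(i,j)&&(i\in T,\ j\in D),\\ \lambda[j\to i]&\le x(i,j)&&(\text{every forward arc}),\\ \lambda_i[a]&\le y(i)\,b(a)&&(\text{every entry arc }a,\ i\in F\setminus T).\end{aligned}\tag{6}$$
In [3], the last condition is imposed only where a path starts. We need it on all entry arcs.

**Lemma 6** *We can find either a solution $\lambda$ of (6) with polynomial support, or an inequality that is violated by $(x,y)$ and satisfied by every feasible solution $(x^*,y^*)$ of (1) with $y^*$ integral.*

*Proof* Keep $z,T,D$ fixed. We claim that (6) is solvable with $(x^*,y^*)$ in place of $(x,y)$. Put flow $b(a)$ on every entry arc $a$, and flow $x^*(i,j)$ on every forward arc $j\to i$. At $j\in D$, both inflow and outflow equal $\omega(j)$. At $i\in T$, the inflow is at most $u(i)$, which is the outflow by (5). Decompose this flow into paths and cycles, and keep the paths that start at $s$. They end in $F\setminus T$ and satisfy the first three conditions. The last condition holds trivially if $y^*(i)=1$, and no path ends at $i$ if $y^*(i)=0$.

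With one $s$–$i$ flow for each $i\in F\setminus T$, the system (6) has polynomial size. Its right-hand side is affine in $(x,y)$. If it is solvable, flow decomposition gives $\lambda$. Otherwise, Farkas' lemma gives the inequality. □

Assume that $\lambda$ has been found, and discard the paths of weight zero. Give the arcs $j\to i$ and $i\to j$ cost $c(i,j)$, and the arcs leaving $s$ cost zero. Let $c(P)$ be the cost of a path $P$. By (6),
$$\sum_P\lambda(P)c(P)\le c_2+c(z)\le\tfrac94c_2.\tag{7}$$
Let $\mathscr P_i$ be the set of paths ending at $i$. For every light facility $i$ with $\mathscr P_i\ne\emptyset$, define
$$\Psi(i):=f(i)y(i)+\sum_{P\in\mathscr P_i}\lambda(P)c(P),\qquad\pi(i):=\frac{\Psi(i)}{\lambda(\mathscr P_i)}.$$
Order these facilities by non-decreasing *price* $\pi(i)$. The paths ending at them are called *light*, and each has the price of its end. All other light facilities stay closed.

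The idea is to send $\frac54\lambda(P)$ along every path $P$, and then cancel the net flow into most light facilities. The amount that may be cancelled on $P$ is its *credit*. A light path starts with credit zero and can hold at most $\frac32\lambda(P)$, in which case it is *full*.

**Algorithm 2**

**Step 1.** For every $j\in D$, hand out $b(s\to j)/4$ units of credit to the light paths starting with $s\to j$. Fill the paths of later facilities first, and discard what remains when all of them are full.

**Step 2.** Scan the facilities $i$ in the above order. If the paths in $\mathscr P_i$ have total credit at least $\frac54\lambda(\mathscr P_i)$, leave $i$ closed. Otherwise open $i$, and do the following for every path $Q\in\mathscr P_i$ that is not full.

- (2-1) Take a *supply* of $\lambda(Q)/(4y(i))$ units, and visit the entry arcs of $Q$ in the order from $i$ back to $s$.
- (2-2) At each such arc $a$, turn supply into credit for the light paths through $a$ that end at facilities later than $i$. Continue until they are all full or the supply is exhausted.
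- (2-3) The supply that is left *crosses* $a$. Supply that crosses an arc leaving $s$ is *wasted*.

**Lemma 7** *For every entry arc $a$, all supply that crosses $a$ comes from one facility, and it amounts to at most $b(a)/4$.*

*Proof* Let $i$ be the first facility from which a positive supply crosses $a$. From then on, all paths through $a$ that end at later facilities are full. None of them is ever used as $Q$. The supply of $i$ that crosses $a$ is at most $\lambda_i[a]/(4y(i))\le b(a)/4$, by (6). □

Let $O$ be the set of facilities opened by Algorithm 2.

**Lemma 8** $\sum_{i\in O}\Psi(i)/y(i)\le36f_N+81c_2$.

*Proof* When $i$ is opened, its full paths have weight less than $\frac56\lambda(\mathscr P_i)$. Its total supply $\sigma(i)$ therefore exceeds $\lambda(\mathscr P_i)/(24y(i))$. Thus $\Psi(i)/y(i)\le24\pi(i)\sigma(i)$.

Supply of $i$ that is not wasted becomes credit of paths of price at least $\pi(i)$. Suppose that supply of $i$ is wasted at $s\to j$. By Lemma 7, the amount is at most $b(s\to j)/4$, and no other facility wastes supply there. Some path of $\mathscr P_i$ starting with $s\to j$ was not full after Step 1. Hence Step 1 gave all $b(s\to j)/4$ units to paths of price at least $\pi(i)$, and we charge the waste to these units.

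Every unit of credit is charged at most once, and $P$ holds at most $\frac32\lambda(P)$ units. Therefore $\sum_{i\in O}\pi(i)\sigma(i)\le\frac32\sum_i\Psi(i)$. By (7), $\sum_i\Psi(i)\le f_N+\frac94c_2$, and the lemma follows. □

**Lemma 9** *Given a solution of (6), we can find a solution for $C_2$ of cost at most $12f_H+36f_N+86c_2$.*

*Proof* Define $X_2:=H\cup O$. We construct a signed flow, turn it into a signed assignment, and apply Lemma 2.

*The signed flow.* Start with $\varphi_0(a):=\frac54\lambda[a]$ and $\varphi_1=\varphi_2=0$. Consider each amount $\eta$ of credit given to a path $P$ that ends at a closed facility.

- If it was given in Step 1, add $\eta$ to $\varphi_1$ along all of $P$.
- If it was given by $Q$ at an entry arc with head $j$, add $\eta$ to $\varphi_1$ along $P$ from $j$ to its end. Also add $\eta$ to $\varphi_2$ along $Q$ from $j$ to its end.

Then $\varphi:=\varphi_0-\varphi_1+\varphi_2$ is conserved at every vertex of $D\cup T$. The limit on credit and Lemma 7 give
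$$-\tfrac14\lambda[a]\le(\varphi_0-\varphi_1)(a)\le\tfrac54\lambda[a]\ \text{ on all arcs},\qquad 0\le\varphi_2(a)\le\tfrac14b(a)\ \text{ on entry arcs}.\tag{8}$$
Only Step 1 contributes to $\varphi_1(s\to j)$, so $\varphi(s\to j)\ge b(s\to j)$.

*The signed assignment.* For $(i,j)\in E$ with $j\in D$, define
$$w(i,j):=\begin{cases}\varphi(j\to i)+z(i,j)-\varphi(i\to j)&\text{if }i\in T,\\ \varphi(j\to i)&\text{otherwise.}\end{cases}$$
Conservation at $j$ gives $w(F,j)=z(T,j)+\varphi(s\to j)\ge\omega(j)$. The rows of $w$ behave as follows.

- If $i\in T$, then $w(i,D)=u(i)$, by conservation and (5).
- If $i\in H\setminus T$, then $0\le w(i,j)\le\frac54x(i,j)=z(i,j)$.
- If $i\in O$, then $w(i,\cdot)\ge0$ and $w(i,D)\le\big(\frac54+\frac1{4y(i)}\big)\lambda(\mathscr P_i)\le x(i,C_2)/y(i)$.
- If $i\notin X_2$, then $w(i,D)\le0$ by the rule for closing $i$, and $w^+(i,j)\le\frac54x(i,j)$.

By (6) and (8), $w^-(i,j)$ is at most $\frac14x(i,j)+\frac12z(i,j)$ for $i\in T$, and at most $\frac14x(i,j)$ otherwise. Hence
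$$w^-(F,j)\le\tfrac34\omega(j)\quad(j\in D),\qquad w^-(i,D)\le\tfrac34u(i)\quad(i\in T).\tag{9}$$

*Rerouting.* Define
$$r(i,j):=\begin{cases}w^+(i,j)\,u(i)/w^+(i,D)&\text{if }i\in T,\\ w(i,j)&\text{if }i\in X_2\setminus T,\\ 0&\text{otherwise,}\end{cases}$$
and $e:=w^+-r$. In each of the four cases above, $e(i,D)\le w^-(i,D)$. Thus we can choose $0\le g\le w^-$ satisfying (R1). Condition (R3) is automatic for a common threshold.

For $i\in T$, (9) gives $w^+(i,D)\le\frac74u(i)$, so $r(i,j)\ge\frac47w^+(i,j)$. Since $x(N,j)\le\omega(j)/3$ for $j\in D$, we obtain
$$r(F,j)\ge\tfrac47\big(w^+(F,j)-\tfrac54x(N,j)\big)\ge\tfrac13\omega(j)+\tfrac47w^-(F,j)\ge w^-(F,j),$$
where the last inequality follows from (9). This proves (R2).

Lemma 2 gives an assignment with the loads of $r$ in which every $j\in D$ sends at least $w(F,j)\ge\omega(j)$. Let $x_2$ consist of this assignment and the columns of $z$ indexed by $C_2\setminus D$. These columns do not use $T$, and the load of $i\in H\setminus T$ is at most $z(i,C_2)\le u(i)$. Hence $(X_2,x_2)$ is a solution for $C_2$.

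*Cost.* Since $r+e+g\le|w|$, Lemma 2 and (8) give
$$c(x_2)\le c(z)+\tfrac54\sum_P\lambda(P)c(P)+\sum_{i\in O}\sum_{Q\in\mathscr P_i}\frac{\lambda(Q)c(Q)}{4y(i)}.$$
By (7), the first two terms total at most $5c_2$. The last term plus $f(O)$ is at most $\sum_{i\in O}\Psi(i)/y(i)$. Lemma 8 and $f(H)\le12f_H$ finish the proof. □

### 4.3 Construction of $x_2$ for equal opening costs

In this subsection $\varepsilon=1/16$. The thresholds are arbitrary, because we use only pairs in the support of $x$.

**Lemma 10** *If the opening costs are equal, then we can find a solution for $C_2$ of cost at most $448f_H+32f_N+2c_2$.*

*Proof* We may assume that $C_2\ne\emptyset$, and hence $H\ne\emptyset$. Split each $j\in C_2$ into one copy for every $h\in H$ with $x(h,j)>0$. This copy keeps the entry $x(h,j)$. It receives the fraction $x(h,j)/x(H,j)$ of $\omega(j)$ and of each entry $x(i,j)$ with $i\in N$. The inequalities $x(i,j)\le\omega(j)y(i)$ for $i\in N$ and $x(N,j)\le\omega(j)/16$ are preserved.

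Let $G_h$ be the set of copies for $h$, and define $R_h:=x(N,G_h)$. Since $\omega(G_h)-R_h\le u(h)$, it suffices to send $R_h$ units from $G_h$ to light facilities and the rest to $h$. The latter part costs at most $16/15$ times what $G_h$ pays at $h$ in $x$. Below we consider only those $h$ with $R_h>0$, and we assume that there is one.

In each block $N\times G_h$, delete the entries of $x$ whose unit cost exceeds twice the $x$-weighted average of the block. Call the result $\tilde x$. Then $\tilde x(N,G_h)\ge R_h/2$, and any $R_h$ units sent on the remaining pairs cost at most twice the cost of the block. Define $a_h(i):=\tilde x(i,G_h)/(2y(i))$ for $i\in N$. Choose a weighted median $m_h>0$ such that each of
$$N_h^-:=\{i\in N\mid a_h(i)\le m_h\},\qquad N_h^+:=\{i\in N\mid a_h(i)\ge m_h\}$$
carries at least $R_h/4$ of $\tilde x(N,G_h)$.

We build the assignment $w$ to light facilities from zero. Call $h$ *active* if $w(N,G_h)<R_h$, and call $j$ *available* if $w(N,j)\le\omega(j)/2$. To *open* $i\in N$, we set $w(i,j):=\tilde x(i,j)/(2y(i))$ for all available clients $j$ of all active groups. If a group would exceed $R_h$, we scale its new entries so that it reaches exactly $R_h$. Opening a facility a second time does nothing. Throughout, $w(N,j)\le\omega(j)$ and $w(i,C_2)\le x(i,C_2)/y(i)$.

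Let $o_h(i)$ be the amount that opening $i$ would add to an active group $G_h$ before scaling. We claim that, while $h$ is active,
$$\sum_{i\in N_h^-}y(i)o_h(i)\ge\frac{R_h}{16},\qquad\max_{i\in N_h^+}o_h(i)\ge\frac{m_h}2.\tag{10}$$
An unavailable client $j\in G_h$ has $\tilde x(N,j)\le\omega(j)/16\le w(N,j)/8$. For an available client $j\in G_h$ and an opened facility $i$, we have $\tilde x(i,j)=2y(i)w(i,j)\le w(i,j)/8$. Thus the pairs with an unavailable client or an opened facility carry at most $R_h/8$. This is at most half of the mass of either $N_h^-$ or $N_h^+$, and (10) follows.

*First phase.* Put $Y:=y(N)$. We perform $\lceil32Y\rceil$ rounds and maintain numbers $Z_h$, initially zero. In each round, (10) lets us choose for every active $h$ numbers $0\le\xi_h(i)\le o_h(i)$, supported on $N_h^-$, with $\sum_iy(i)\xi_h(i)=R_h/16$. We open one facility $i$, and add $\xi_h(i)-R_h/(16Y)$ to $Z_h$ for these $h$.

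If $i$ were drawn with probability $y(i)/Y$, this increment would have mean zero and variance at most $m_hR_h/(16Y)$. Hence some $i$ increases the potential
$$\sum_h\frac{Z_h^2}{m_hR_h}$$
by at most $|H|/(16Y)$. We open such an $i$.

Put $\kappa:=\lceil32Y\rceil/(16Y)\ge2$. After the last round, the potential is at most $\kappa|H|$. Every $h$ that is still active has $Z_h\le w(N,G_h)-\kappa R_h\le-(\kappa-1)R_h$. Therefore
$$\sum_{h\text{ active}}\frac{R_h}{m_h}\le\frac{\kappa|H|}{(\kappa-1)^2}\le2|H|.$$

*Second phase.* By the second inequality of (10), each active $h$ can be made inactive by at most $2R_h/m_h+1$ further openings. These total at most $5|H|$.

Including $H$, we open at most $6|H|+\lceil32Y\rceil\le7|H|+32Y$ facilities. Since $|H|\le64y(H)$ and the connection cost is at most $2c_2$, the lemma follows. □

### 4.4 Construction of the output

**Theorem 1** *For a common threshold, arbitrary capacities, and arbitrary opening costs, a $(3,144)$-bicriteria approximation solution can be found in deterministic polynomial time.*

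*Proof* Consider a rational point $(x,y)$. If it violates (1), or if Lemma 6 returns an inequality, then we have separated it from all feasible solutions of (1) with integral $y$. Otherwise, Lemmas 3, 4, and 9 give a $3$-feasible pair of cost at most
$$12f_H+144f_N+126c_1+86c_2\le144\,\mathsf c(x,y).$$

Run the algorithm of Lemma 1 with the following oracle. In the first case, it returns the separating vector. In the second case, it records the pair and returns the coefficient vector of $\mathsf c$. (If this vector is zero, the pair has cost zero and we stop.) The oracle never accepts, so it is a separation oracle for the empty set. The run therefore ends in polynomial time with the answer "empty".

Let $(x^*,y^*)$ be an optimal solution with $y^*$ integral and $x^*$ basic. Its encoding length has a known polynomial bound, and we choose the bound in Lemma 1 to cover $K:=\{(x^*,y^*)\}$. Since $K$ is not empty, some answer of our oracle is invalid for $K$. This answer must come from the second case, at a point with $\mathsf c(x,y)\le\mathsf{Opt}$. Thus the cheapest recorded pair costs at most $144\,\mathsf{Opt}$. □

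**Theorem 2** *For equal opening costs, arbitrary capacities, and either facility-dependent or client-dependent thresholds, a $(3,672)$-bicriteria approximation solution can be found in deterministic polynomial time.*

*Proof* Let $(x,y)$ be an optimal solution of (1), and let $\varepsilon=1/16$. Apply Lemma 4 or Lemma 5, and then Lemmas 10 and 3. The cost is at most $448f_H+608f_N+672c_1+2c_2\le672\,\mathsf{Opt}$. □

The case of facility-dependent thresholds with $\gamma=0$ and unit demands gives the following result.

**Corollary 1** *The metric capacitated covering problem, with arbitrary radii and arbitrary integer capacities, has a polynomial-time $672$-approximation algorithm that expands each ball by a factor of at most $3$.*

## 5 Matroid Constraints

Let $\mathbf M=(F,\mathscr I)$ be a matroid given by an independence oracle, and let $\mathbf{P_M}$ be the convex hull of the incidence vectors $\chi_I$ of its independent sets. Assume that some $1$-feasible pair $(X,x)$ has $X\in\mathscr I$. Let $\mathsf{Opt}_{\mathbf M}$ be the minimum cost of such a pair.

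Theorem 4(c) below rules out an independent output in general. For uniform matroids, an independent output would also approximate capacitated $k$-median without any violation (see [11] for recent work on that problem). We prove two weaker guarantees. The first uses the method of Carr and Vempala [8].

**Theorem 3** *The following can be computed in polynomial time.*

(a) *For a common threshold and any matroid: a distribution over $3$-feasible pairs $(X,x)$ with $\mathbb E[\chi_X]\in144\,\mathbf{P_M}$ and expected cost at most $288\,\mathsf{Opt}_{\mathbf M}$.*

(b) *In the setting of Theorem 1 or Theorem 2, with cost factor $\beta$, and for the uniform matroid of rank $k$: a $3$-feasible pair with at most $2\beta k$ facilities and cost at most $3\beta\,\mathsf{Opt}_{\mathbf M}$.*

*Proof* In every output of Theorem 1 or 2, we replace the assignment by a basic optimal $3$-feasible one. Its cost then has encoding length polynomial in the original input, even if modified opening costs were used. We try all powers of two $\Lambda$ in $[2^{-q},2^q]$, where $q$ is a sufficiently large polynomial in the input size.

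(a) Consider the following system in $\mu\in\mathbb R$ and $\theta\in\mathbb R_+^F$:
$$\mu\ge\Lambda+144\,\theta(I)\quad(I\in\mathscr I),\qquad\mu\le\mathrm{cost}(X,x)+\theta(X)\quad(\text{all such outputs }(X,x)).$$
Suppose that $\Lambda>144\,\mathsf{Opt}_{\mathbf M}$. The greedy algorithm tests the first family. If that family holds, then the output of Theorem 1 for the opening costs $f+\theta$ violates the second. Lemma 1 therefore produces an infeasible subsystem of polynomial size. By Farkas' lemma, there are distributions over its pairs and its independent sets with $\mathbb E[\chi_X]\le144\,\mathbb E[\chi_I]$ and expected cost less than $\Lambda$.

We abandon a value $\Lambda$ if no violated inequality is found. Finally, we minimize the expected cost over such distributions on all generated pairs and sets, by linear programming. If $\mathsf{Opt}_{\mathbf M}>0$, some $\Lambda$ lies in $(144\,\mathsf{Opt}_{\mathbf M},288\,\mathsf{Opt}_{\mathbf M}]$. If $\mathsf{Opt}_{\mathbf M}=0$, the minimum is below $2^{-q}$. It is then zero, because the program has $|F|+2$ rows and coefficients of polynomial length.

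(b) Add $\Lambda/k$ to every opening cost. The output satisfies
$$\mathrm{cost}(X,x)+\Lambda|X|/k\le\beta(\mathsf{Opt}_{\mathbf M}+\Lambda).$$
Both bounds follow when $\mathsf{Opt}_{\mathbf M}\le\Lambda\le2\,\mathsf{Opt}_{\mathbf M}$, or when $\mathsf{Opt}_{\mathbf M}=0$ and $\Lambda=2^{-q}$. We return the cheapest output with $|X|\le2\beta k$. □

## 6 Hardness

Put $n:=|F|+|C|$. Part (a) below is standard, and the facility-dependent case of (b) is a variant of a result in [6]. Part (c) follows an observation on heterogeneous capacities [9].

**Theorem 4** *Fix $\delta\ge1$. Unless $\mathrm P=\mathrm{NP}$, none of the following can be done in polynomial time, even for unit demands and $\gamma=0$.*

(a) *For $\delta<3$, finding a $(\delta,o(\log n))$-bicriteria approximation solution with a common threshold and equal opening costs.*

(b) *Finding a $(\delta,o(\log n))$-bicriteria approximation solution with opening costs in $\{0,1\}$ and two threshold values. This holds both for facility-dependent and for client-dependent thresholds.*

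(c) *For a common threshold and a partition matroid, finding a $\delta$-feasible pair with $X\in\mathscr I$ when a $1$-feasible one exists.*

*Proof* For (a) and (b), we reduce from set cover, which is NP-hard to approximate within a sublogarithmic factor [12]. Each element $v$ is a client. Each set $S$ is a facility of cost $1$ and capacity $|S|$. Distances are shortest-path lengths, and different components are placed far apart.

(a) Use the incidence graph with threshold $1$. If $v\notin S$, then $d(S,v)\ge3$. Hence the open sets of $\delta$-feasible pairs are exactly the set covers.

(b) We may assume that $\delta$ is an integer. Put $R:=\delta+1$. Whenever $v\in S$, join $v$ and $S$ by a path with $\delta R+1$ inner vertices. Each inner vertex holds a client and a facility of cost $0$ and capacity $1$. One edge of the path, specified below, has length $R$, and the others have length $1$. Under either choice of thresholds below, a set cover gives a $1$-feasible pair of the same cost. For each $v$, we shift the clients by one step along a path to a chosen set.

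For client-dependent thresholds, put the long edge at $v$. Elements have threshold $R$, and inner clients have threshold $1$. Deleting the elements leaves one tree for each set $S$. In a $\delta$-feasible pair, the inner clients of this tree cannot leave it, and their demand equals its free capacity. So an element can use the tree only if $S$ is open. An element is within distance $\delta R$ only of the trees of sets containing it. Thus the open sets form a cover.

For facility-dependent thresholds, put the long edge at $S$. Sets have threshold $R$, and inner facilities have threshold $1$. Deleting the sets leaves one tree for each element $v$, whose demand exceeds its free capacity. Outside this tree, its clients can use only sets containing $v$. Again the open sets form a cover.

(c) Take an instance $a_1,\dots,a_{3m}$ of the strongly NP-hard 3-partition problem [13], with sum $mB$ and $B/4<a_t<B/2$. Use threshold $1$, and create $m$ sites at pairwise distance $\delta+1$. Each site has $B$ clients and, for every $t$, a facility of capacity $a_t$. The matroid allows one facility for each $t$. No client can leave its site in a $\delta$-feasible pair. Hence such a pair with $X\in\mathscr I$ gives a 3-partition, and a 3-partition gives a $1$-feasible pair with $X\in\mathscr I$. □

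## 7 Conclusion

We have shown that arbitrary hard capacities are compatible with the optimal distance factor $3$ and a constant cost factor, provided that the threshold is common or the opening costs are equal. We did not try to optimize the cost factors. For general matroids, our guarantee holds only in expectation. It remains open whether, for a common threshold, one can always open a union of constantly many independent sets while keeping exact capacities and constant distance and cost factors.
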